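\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\mfm}{\mathfrak{m}}
\newcommand{\mrd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rk}{\mathrm{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\nupop}{\nu_{\mathrm{pop}}}

\title{Mean-field Generalization Errors via a Midpoint Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
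Aminian, Cohen and Szpruch showed that the weak and $L_2$ generalization errors of KL-regularized risk minimization over probability measures are $\mathcal O(1/n)$, for convex unbounded losses and data with finitely many moments. Their proof differentiates the minimizer with respect to the data distribution. We give a short, self-contained proof of both bounds by comparing two minimizers with their midpoint. It uses no equation for the minimizer, no derivative of the minimizer and no second derivative of the loss. The explicit constants printed in the original theorems need a correction, as we show by a counterexample. We prove the corrected statements under weaker hypotheses and with smaller numerical factors.
\end{abstract}

\section{Introduction}

The generalization error of a learning algorithm is the gap between its risk on the population and its risk on the $n$ training points. For an overparameterized neural network (NN), counting parameters says little about this gap. The mean-field description replaces the parameters of a wide one-hidden layer NN by their distribution, and noisy training then corresponds to minimizing a convex risk plus a Kullback--Leibler (KL) penalty \citep{MMN,HRSS}. The minimizer is called the Gibbs measure.

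The main result of \citet[Theorems 4.2 and 4.3]{ACS}, hereafter ACS, is that the mean and the mean square of the generalization error of the Gibbs measure are both $\mathcal O(1/n)$. The bounds are non-asymptotic, and neither the loss, its derivative nor the data need be bounded. The proof derives a fixed point equation for the Gibbs measure and shows that its solution is differentiable in the data distribution. The derivative is then estimated through the spectrum of a Hilbert--Schmidt operator built from the second derivative of the loss.

This paper removes those steps.
\begin{itemize}
\item We write two measures as $(1\pm r)\bar m$, where $\bar m$ is their midpoint, and put $d=\|r\|_{L^2(\bar m)}$. Replacing both by $\bar m$ lowers their total KL divergence by at least $d^2$, while their losses differ by $\mathcal O(d)$. For the minimizers on two samples differing in one point, this gives $d^2=\mathcal O(d/n)$, so $d=\mathcal O(1/n)$.
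\item We deduce both generalization bounds by resampling a single point. The same two inequalities give existence and uniqueness of the Gibbs measure. Only standard measure theory is assumed.
\item We correct the explicit constants of ACS. As printed, they assert a uniformity in the regularization strength which is false in general (Proposition~\ref{prop:counter}). We prove this uniformity under the interpolation hypothesis that ACS use for their population risk rates, so those rates stand.
\end{itemize}
The whole proof of the main result is in Appendices~\ref{app:gen} and~\ref{app:main}.

\section{Preliminaries}

\paragraph{Notation:} The parameter space is $\Theta\subseteq\mathbb R^k$, and $\mathcal Z=\mathcal X\times\mathcal Y$ is the data space, with a norm $\|\cdot\|$. Probability measures with a finite $p$-th moment form the set $\mathcal P_p$. We write $\nu(f)=\int f\,\mrd\nu$, and $\|X\|_s=\E[|X|^s]^{1/s}$ for a random variable $X$. We fix $p\ge2$ and put
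\[
w(z)=1+\|z\|^2,\qquad M(m)=\int_\Theta\|\theta\|^p\,m(\mrd\theta).
\]

\begin{definition}
A function $\ell:\mathcal P_p(\Theta)\times\mathcal Z\to\mathbb R$ has \emph{linear derivative} $\frac{\delta\ell}{\delta m}$ if, for all $m,m',z$, with $m_\lambda=\lambda m+(1-\lambda)m'$,
\begin{equation}\label{eq:deriv}
\ell(m,z)-\ell(m',z)=\int_0^1\int_\Theta\frac{\delta\ell}{\delta m}(m_\lambda,z,\theta)\,(m-m')(\mrd\theta)\,\mrd\lambda .
\end{equation}
\end{definition}

\subsection{Problem formulation}

Let $Z_0,Z_1,\dots,Z_n$ be i.i.d.\ with law $\nupop\in\mathcal P_2(\mathcal Z)$. The training sample is $Z_1,\dots,Z_n$, and $Z_0$ is used to resample its first point:
\[
\nu_n=\frac1n\sum_{i=1}^n\delta_{Z_i},\qquad \nu_n'=\nu_n+\frac1n(\delta_{Z_0}-\delta_{Z_1}).
\]

\paragraph{Loss and risk:} A loss is a function $\ell:\mathcal P_p(\Theta)\times\mathcal Z\to[0,\infty)$, measurable in $z$. Its risk is $\Rk(m,\nu)=\int\ell(m,z)\,\nu(\mrd z)$.

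\paragraph{Learning algorithm:} An algorithm is a map $\nu_n\mapsto\mfm(\nu_n)\in\mathcal P_p(\Theta)$ for which $\ell(\mfm(\nu_n),z)$ is jointly measurable in the sample and $z$.

\paragraph{Generalization error:} Let $G=\Rk(\mfm(\nu_n),\nupop)-\Rk(\mfm(\nu_n),\nu_n)$. The weak generalization error (WGE) and the $L_2$ generalization error (LGE) are
\[
\gen(\mfm,\nupop)=\E[G],\qquad \gen_{L_2}(\mfm,\nupop)=\E[G^2].
\]
As in ACS, the size of the loss is measured by
\[
K=\max_{i\in\{0,1\}}\E\big[\ell(\mfm(\nu_n),Z_i)^2\big].
\]

\subsection{Related works}

\paragraph{Stability and KL regularization:} It is classical that a strongly convex penalty makes a minimizer stable, and that stability gives generalization \citep{BE,SSSS}. We follow this scheme. \citet{BE} already applied it to KL-regularized mixtures with a bounded loss. For losses linear in the measure, \citet{KCS} obtain the $1/n$ weak rate under a sub-Gaussian assumption.

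\paragraph{The mean-field regime:} The closest earlier simplification is due to \citet{GNN}, in work on graph neural networks. They also avoid differentiating the minimizer. Starting from the fixed point equation of \citet{HRSS}, they bound the WGE below by a symmetrized KL divergence and above by the square root of a KL divergence. Their $1/n$ bound concerns the WGE only, and assumes bounded units and a bounded derivative of the loss. Later work with unbounded losses \citep{Transfer,BCR} continues to differentiate the minimizer. What lets us treat the general case is the use of the norm $L^2(\bar m)$. It matches the second moment hypothesis of ACS, and the KL penalty controls it without any optimality equation.

\paragraph{Borrowed ingredients:} The quantity $2d^2$ is the triangular discrimination, and \eqref{eq:mid} below is its known comparison with the Jensen--Shannon divergence \citep{Topsoe}. Constructing an entropy minimizer from midpoints follows \citet{Csiszar}. Bounding moments with a tilted prior is an idea of ACS. Lemma~\ref{lem:resample} is a variant of the resampling computations of \citet{BE} and ACS; see also \citet{FV} and \citet{BKZ}. We prove each of these in the form needed.

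\section{Generalization errors}\label{sec:gen}

For any algorithm, both errors are controlled by the effect on the loss of resampling one point,
\[
D(z)=\ell(\mfm(\nu_n'),z)-\ell(\mfm(\nu_n),z).
\]
The following lemma is proved in Appendix~\ref{app:gen}.

\begin{lemma}[WGE and LGE via one resampling]\label{lem:resample}
If $K<\infty$, then $\gen(\mfm,\nupop)=\E[D(Z_1)]$ and
\[
\gen_{L_2}(\mfm,\nupop)\le\frac{2K}{n}+2\sqrt{2K}\,\max_{1\le i\le n}\big\|D(Z_i)-\nupop(D)\big\|_2 .
\]
\end{lemma}

\section{KL-regularized risk minimization}\label{sec:KL}

We now show that $D$ is of order $1/n$ for the Gibbs measure. Proofs are in Appendix~\ref{app:KL}.

Fix $\beta,\sigma>0$ and a prior probability measure $\gamma(\mrd\theta)\propto e^{-U(\theta)/\sigma^2}\mrd\theta$. Let $H(m)=\mathrm{KL}(m\|\gamma)$, which equals $\int u\log u\,\mrd\gamma$ if $m=u\gamma$ and is infinite if $m$ has no such density. The objective is\footnote{ACS restrict attention to positive densities. By convexity, mixing with a small multiple of $\gamma$ shows that this does not change the infimum, so their minimizer is the one considered here.}
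\[
\V(m,\nu)=\Rk(m,\nu)+\frac1\kappa H(m),\qquad\kappa=\frac{2\beta^2}{\sigma^2}.
\]

\begin{assumption}\label{ass:main}
There are finite nonnegative functions $g,g_1$ and a constant $C_\theta$ such that the following hold for all $m,m'\in\mathcal P_p(\Theta)$, $z\in\mathcal Z$ and $\theta\in\Theta$.
\begin{enumerate}[(i)]
\item The loss $\ell\ge0$ is convex in $m$ and has a linear derivative.
\item $\ell(m,z)\le g(m)w(z)$ and $\big|\frac{\delta\ell}{\delta m}(m,z,\theta)\big|\le g_1(m,\theta)w(z)$.
\item $\|g_1(m,\cdot)\|_{L^2(m')}\le C_\theta\big(1+M(m)+M(m')\big)$.
\item $U(\theta)/\|\theta\|^p\to\infty$ as $\|\theta\|\to\infty$.
\end{enumerate}
\end{assumption}

This is implied by Assumption 4 of ACS. We have dropped their conditions on the second derivative of $\ell$, and the condition that $U$ dominate $g_1$.

By (iv), for each $t>0$ the tilted prior $\gamma_t\propto e^{t\|\theta\|^p}\gamma$ is a probability measure with all moments finite. The measure $\tilde\gamma_p^\sigma$ of ACS is $\gamma_1$. Fix any $t>0$ and put
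\begin{equation}\label{eq:B}
B=1+2M(\gamma_t)+\frac{2\kappa}{t}\,g(\gamma_t).
\end{equation}

Let $\mathcal H=\{m:H(m)<\infty\}$. For $m=u\gamma\in\mathcal H$ and measurable $\psi\ge0$, Jensen's inequality applied to $\int\log(e^\psi/u)\,\mrd m$ gives the usual entropy inequality
\begin{equation}\label{eq:entropy}
m(\psi)\le H(m)+\log\gamma(e^\psi).
\end{equation}
In particular $\mathcal H\subseteq\mathcal P_p(\Theta)$. For $m,m'\in\mathcal H$, define $\bar m$, a function $r$ with values in $[-1,1]$, and a number $d\le1$ by
\[
\bar m=\tfrac12(m+m'),\qquad m=(1+r)\bar m,\qquad m'=(1-r)\bar m,\qquad d=d(m,m')=\|r\|_{L^2(\bar m)}.
\]
The proof rests on the next two inequalities.

\begin{lemma}[Midpoint inequalities]\label{lem:mid}
Under Assumption~\ref{ass:main}, for $m,m'\in\mathcal H$ and $L=C_\theta(1+M(m)+M(m'))$,
\begin{align}
H(m)+H(m')-2H(\bar m)&\ge d^2,\label{eq:mid}\\
|\ell(m,z)-\ell(m',z)|&\le 2L\,d\,w(z).\label{eq:lip}
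\end{align}
\end{lemma}

\begin{lemma}[The Gibbs measure]\label{lem:gibbs}
Under Assumption~\ref{ass:main}, $\V(\cdot,\nu)$ has a unique minimizer $\mfm(\nu)$ for each $\nu\in\mathcal P_2(\mathcal Z)$, and $\nu_n\mapsto\mfm(\nu_n)$ is a learning algorithm. For all $\nu,\nu'\in\mathcal P_2(\mathcal Z)$,
\begin{align}
1+2M(\mfm(\nu))&\le B\,\nu(w),\label{eq:moment}\\
|\ell(\mfm(\nu),z)-\ell(\mfm(\nu'),z)|&\le2\kappa C_\theta^2B^2\Big(\frac{\nu(w)+\nu'(w)}2\Big)^2\,w(z)\int w\,\mrd|\nu-\nu'|.\label{eq:stable}
\end{align}
\end{lemma}

From here on, $\mfm$ denotes this minimizer. Inserting \eqref{eq:stable} in Lemma~\ref{lem:resample} gives the main results, which hold for every $n\ge1$.

\begin{theorem}[WGE of the Gibbs measure]\label{thm:WGE}
If Assumption~\ref{ass:main} holds and $\E[\|Z_1\|^8]<\infty$, then
\[
|\gen(\mfm,\nupop)|\le\frac cn\,\frac{2\beta^2}{\sigma^2}\,\E\big[(1+\|Z_1\|^2)^4\big],\qquad c=4C_\theta^2B^2.
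\]
\end{theorem}

\begin{theorem}[LGE of the Gibbs measure]\label{thm:LGE}
If Assumption~\ref{ass:main} holds and $\E[\|Z_1\|^{16}]<\infty$, then $K$ is bounded uniformly in $n$, and
\[
\gen_{L_2}(\mfm,\nupop)\le\frac1n\big(2K+2K^{1/2}A^{1/2}\big),\qquad
A=128\Big(\frac{2\beta^2}{\sigma^2}\Big)^2C_\theta^4B^4\,\E\big[(1+\|Z_1\|^2)^8\big].
\]
\end{theorem}

\paragraph{Comparison with the printed constants:} Under the same moment conditions, ACS state the weak bound in the form above, and the $L_2$ bound as $\frac1n(4K+2K^{1/2}A^{1/2}+A/n)$, with
\begin{equation}\label{eq:printed}
\begin{aligned}
c&=\tfrac{9\sqrt2}{2}\,C_\theta^2\big[1+2M(\gamma_1)+4g(\gamma_1)/n\big]^2,\\
A&=1250\,\kappa^2C_\theta^4\big[1+2M(\gamma_1)+8g(\gamma_1)\big]^4\,\E[w(Z_1)^8].
\end{aligned}
\end{equation}
Two slips enter these expressions. First, their moment bound (Lemma D.1) is stated for $\gamma_1$, whereas its calculation applies to $\gamma_\kappa$. One must either replace $g(\gamma_1)$ by $\kappa g(\gamma_1)$, or replace $\gamma_1$ by $\gamma_\kappa$ throughout. Second, their proof of the weak bound inserts the estimate $\Rk(\gamma_1,\nu_n)\le g(\gamma_1)\nu_n(w)$ with an extra factor $1/n$. The division by $n$ inside $c$ must therefore be deleted.

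Theorems~\ref{thm:WGE} and~\ref{thm:LGE} imply both corrected versions, by taking $t=1$ or $t=\kappa$. They have smaller numerical factors and no term $A/n$. For $\kappa\le4$, they also imply the $L_2$ bound exactly as printed. We do not prove the bounds with \eqref{eq:printed} in general, because they are false.

\begin{proposition}[Both corrections are needed]\label{prop:counter}
There is a fixed model with bounded data, satisfying Assumption 4 of ACS, and a sequence of pairs $(n,\kappa)$ with $n\to\infty$ and $\kappa\asymp n^{6/7}\log n$, along which $G\ge\frac12$ for every sample and $K=\mathcal O(\kappa^{1/4})$. Hence both printed bounds fail, and they still fail if $c$ and $A/\kappa^2$ are replaced by any constants independent of $n$ and $\beta$. After rescaling the loss, the printed weak bound also fails at $\kappa=1$.
\end{proposition}

\paragraph{Population risk upper bounds:} ACS let $\beta$ grow with $n$ when some measure fits the data exactly. In that setting the constants can be made uniform in $\beta$.

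\begin{corollary}\label{cor:risk}
Let Assumption~\ref{ass:main} hold, and suppose that $\Rk(m_*,\nupop)=0$ for some $m_*\in\mathcal H$. Then Theorems~\ref{thm:WGE} and~\ref{thm:LGE} hold with $B=1+2H(m_*)+2\log\gamma(e^{\|\theta\|^p})$, and $K$ is bounded uniformly in $n$ and $\beta$. Under their respective moment conditions,
\begin{align*}
\E[\Rk(\mfm(\nu_n),\nupop)]&=\mathcal O(n^{-1/2})\quad\text{for }\beta\asymp n^{1/4},\\
\E[\Rk(\mfm(\nu_n),\nupop)^2]&=\mathcal O(n^{-2/3})\quad\text{for }\beta\asymp n^{1/6}.
\end{align*}
\end{corollary}

\section{Application: Overparameterized one-hidden layer NN}\label{sec:NN}

A mean-field network with unit $\phi$ predicts $\Phi(m,x)=\int\phi(\theta,x)\,m(\mrd\theta)$, and its loss at $z=(x,y)$ is $\ell(m,z)=\ell_o(\Phi(m,x),y)$. Both $\phi$ and $\ell_o$ are taken to be measurable.

\begin{assumption}\label{ass:NN}
For some $p\ge4$, $U(\theta)/\|\theta\|^p\to\infty$ as $\|\theta\|\to\infty$. The function $\ell_o(\hat y,y)\ge0$ is convex and differentiable in $\hat y$, and for some constant $c_0$,
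\begin{gather*}
\ell_o(\hat y,y)\le c_0(1+|\hat y|^2+\|y\|^2),\qquad|\partial_{\hat y}\ell_o(\hat y,y)|\le c_0(1+|\hat y|+\|y\|),\\
|\phi(\theta,x)|\le c_0(1+\|x\|)(1+\|\theta\|^2).
\end{gather*}
\end{assumption}

For example, this covers ReLU units with quadratic loss. The next result is proved in Appendix~\ref{app:NN}.

\begin{proposition}[WGE and LGE of the one-hidden layer NN]\label{prop:NN}
Assumption~\ref{ass:NN} implies Assumption~\ref{ass:main}. Hence, for fixed $\beta$ and $\sigma$, the WGE is $\mathcal O(1/n)$ if $\E[\|Z_1\|^8]<\infty$, and the LGE is $\mathcal O(1/n)$ if $\E[\|Z_1\|^{16}]<\infty$.
\end{proposition}

The corresponding Propositions 5.5 and 5.6 of ACS require $p\ge8$ and a bounded second derivative of $\ell_o$. The dependence of our bounds on $\beta$ is given by \eqref{eq:B}, or by Corollary~\ref{cor:risk} when it applies.

\section{Conclusions and future works}

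The $1/n$ rates for the Gibbs measure follow from convexity of the risk, a scalar inequality for $u\log u$, and the Cauchy--Schwarz inequality. Without interpolation, Theorem~\ref{thm:WGE} with $t=1$ is of order $\beta^6/n$ for large $\beta$, and Proposition~\ref{prop:counter} rules out $\beta^2/n$. We have not determined the optimal exponent.

\appendix

\section{Proofs from Section~\ref{sec:gen}}\label{app:gen}

\begin{proof}[Proof of Lemma~\ref{lem:resample}]
Put $m=\mfm(\nu_n)$ and $m'=\mfm(\nu_n')$. The pairs $(m',Z_1)$ and $(m,Z_0)$ have the same law, and $m$ is symmetric in the sample. Thus
\[
\E[G]=\E[\ell(m,Z_0)]-\E[\ell(m,Z_1)]=\E[D(Z_1)].
\]
For $1\le i\le n$ let $\alpha_i=\Rk(m,\nupop)-\ell(m,Z_i)$, and define $\alpha_i'$ in the same way from $m'$. Then $G=\frac1n\sum_i\alpha_i$ and $\alpha_i-\alpha_i'=D(Z_i)-\nupop(D)$. Each $\alpha_i$ or $\alpha_i'$ is a difference of two nonnegative variables whose second moments are at most $K$, by symmetry and Jensen's inequality. Its own second moment is therefore at most $2K$. This settles the case $n=1$. For $n\ge2$, symmetry gives
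\[
\E[G^2]\le\frac{2K}n+|\E[\alpha_1\alpha_2]|.
\]
Given all the variables except $Z_1$, the variable $\alpha_1'$ has mean zero and $\alpha_2'$ is constant. Hence $\E[\alpha_1'\alpha_2']=0$, and
\[
\E[\alpha_1\alpha_2]=\E[(\alpha_1-\alpha_1')\alpha_2]+\E[\alpha_1'(\alpha_2-\alpha_2')].
\]
Apply the Cauchy--Schwarz inequality to each term.
\end{proof}

\section{Proofs from Section~\ref{sec:KL}}\label{app:KL}

\subsection{The main theorems}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:mid}]
The function $h(x)=(1+x)\log(1+x)+(1-x)\log(1-x)$ satisfies $h(0)=h'(0)=0$ and $h''(x)=2/(1-x^2)\ge2$, so $h(x)\ge x^2$ on $[-1,1]$. The densities $u,u',\bar u$ of $m,m',\bar m$ with respect to $\gamma$ therefore satisfy
\[
u\log u+u'\log u'-2\bar u\log\bar u=\bar u\,h(r)\ge\bar u\,r^2 .
\]
Integrating against $\gamma$ gives \eqref{eq:mid}.

Since $m-m'=2r\bar m$, \eqref{eq:deriv}, the Cauchy--Schwarz inequality in $L^2(\bar m)$ and Assumption~\ref{ass:main}(ii), (iii) give
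\[
|\ell(m,z)-\ell(m',z)|\le2d\,w(z)\int_0^1C_\theta\big(1+M(m_\lambda)+M(\bar m)\big)\,\mrd\lambda .
\]
The integral equals $L$, because $M$ is affine.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gibbs}]
The objective is finite and nonnegative on $\mathcal H$. Let $v(\nu)$ be its infimum. Convexity of $\Rk(\cdot,\nu)$, \eqref{eq:mid} and $\V(\bar m,\nu)\ge v(\nu)$ give
\begin{equation}\label{eq:gap}
d(m,m')^2\le\kappa\big(\V(m,\nu)+\V(m',\nu)-2v(\nu)\big)\qquad\text{for all }m,m'\in\mathcal H .
\end{equation}
In particular there is at most one minimizer. We prove the two estimates for minimizers first, and then existence and measurability.

\emph{Moment bound.} Let $m=\mfm(\nu)$. With $\psi=t\|\theta\|^p$, inequality \eqref{eq:entropy} is an equality for the measure $\gamma_t$. Subtract this equality from \eqref{eq:entropy} for $m$, and use $\V(m,\nu)\le\V(\gamma_t,\nu)$ and $\ell\ge0$:
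\[
t\big(M(m)-M(\gamma_t)\big)\le H(m)-H(\gamma_t)\le\kappa\,\Rk(\gamma_t,\nu)\le\kappa\,g(\gamma_t)\,\nu(w).
\]
As $\nu(w)\ge1$, this proves \eqref{eq:moment}.

\emph{Stability.} Let $m=\mfm(\nu)$ and $m'=\mfm(\nu')$. By \eqref{eq:gap},
\[
d^2\le\kappa\big(\V(m',\nu)-\V(m,\nu)\big),\qquad d^2\le\kappa\big(\V(m,\nu')-\V(m',\nu')\big).
\]
On adding these, the entropies cancel, and \eqref{eq:lip} gives
\[
2d^2\le\kappa\int\big(\ell(m',z)-\ell(m,z)\big)\,(\nu-\nu')(\mrd z)\le2\kappa L\,d\int w\,\mrd|\nu-\nu'|.
\]
So $d\le\kappa L\int w\,\mrd|\nu-\nu'|$. By \eqref{eq:moment}, $L\le C_\theta B(\nu(w)+\nu'(w))/2$. Substituting these two bounds in \eqref{eq:lip} proves \eqref{eq:stable}.

\emph{Existence.} Identify measures with their densities in $L^1(\gamma)$. Since $|r|\le1$,
\[
d^2\le\bar m(|r|)=\tfrac12\|m-m'\|_{L^1(\gamma)}\le d .
\]
Together with \eqref{eq:entropy} and \eqref{eq:lip}, this shows that, for $m_j,m\in\mathcal H$,
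\begin{equation}\label{eq:cont}
m_j\to m\text{ in }L^1(\gamma),\quad\sup_jH(m_j)<\infty\quad\Longrightarrow\quad\sup_z\frac{|\ell(m_j,z)-\ell(m,z)|}{w(z)}\to0 .
\end{equation}
A minimizing sequence $(m_j)$ has bounded entropy and, by \eqref{eq:gap}, is Cauchy in $L^1(\gamma)$. Let $m$ be its limit, and pass to a subsequence converging almost everywhere. Since $u\log u\ge-1/e$, Fatou's lemma gives $H(m)\le\liminf H(m_j)$. By \eqref{eq:cont}, $\Rk(m_j,\nu)\to\Rk(m,\nu)$. Thus $m$ is a minimizer.

\emph{Measurability.} The map $m\mapsto(m,H(m))$ embeds $\mathcal H$ in the separable space $L^1(\gamma)\times\mathbb R$. Fix a dense sequence in $\mathcal H$ for the induced metric. Each $\V(\cdot,\nu)$ is continuous in this metric by \eqref{eq:cont}, so $v(\nu_n)$ is an infimum over the sequence, and is measurable. Let $m_j$ be the first term with $\V(m_j,\nu_n)<v(\nu_n)+1/j$. Then $\ell(m_j,z)$ is jointly measurable in the sample and $z$, and converges to $\ell(\mfm(\nu_n),z)$ by \eqref{eq:gap} and \eqref{eq:cont}.
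\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:WGE} and~\ref{thm:LGE}]
Put $W_1=\frac12(\nu_n(w)+\nu_n'(w))$ and $W_2=\frac12(w(Z_0)+w(Z_1))$. With $c=4C_\theta^2B^2$, \eqref{eq:stable} gives
\begin{equation}\label{eq:D}
|D(z)|\le\frac{c\kappa}{n}\,W_1^2\,W_2\,w(z).
\end{equation}
For $s\ge1$, each of $W_1$, $W_2$, $\nu_n(w)$ and $\nupop(w)$ has $\|\cdot\|_s$ norm at most $\|w(Z_1)\|_s$, by Jensen's inequality. We use this together with H\"older's inequality three times.

First, \eqref{eq:lip} with $m'=\gamma$ and $d\le1$, followed by \eqref{eq:moment}, gives
\[
\ell(\mfm(\nu_n),z)\le\big[g(\gamma)+2C_\theta(B+M(\gamma))\big]\,\nu_n(w)\,w(z).
\]
Hence
\begin{equation}\label{eq:K}
K\le\big[g(\gamma)+2C_\theta(B+M(\gamma))\big]^2\,\E[w(Z_1)^4]<\infty,
\end{equation}
uniformly in $n$, and Lemma~\ref{lem:resample} applies. Second, \eqref{eq:D} gives
\[
|\gen(\mfm,\nupop)|\le\E|D(Z_1)|\le\frac{c\kappa}n\,\E[w(Z_1)^4],
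\]
which is Theorem~\ref{thm:WGE}. Third, \eqref{eq:D} gives
\[
\|D(Z_i)-\nupop(D)\|_2\le\frac{c\kappa}n\,\big\|W_1^2W_2\big(w(Z_i)+\nupop(w)\big)\big\|_2\le\frac{2c\kappa}n\,\E[w(Z_1)^8]^{1/2}=\frac1n\sqrt{\frac A2}.
\]
Inserting this in Lemma~\ref{lem:resample} proves Theorem~\ref{thm:LGE}.
\end{proof}

\subsection{Dependence on the regularization strength}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
\emph{The model.} Take $\Theta=\mathbb R$, $p=2$, $\sigma=1$, $U(\theta)=\theta^4$, and let $\nupop$ be uniform on $\mathcal Z=[0,1]$. For each $q\in\{2,4,8,\dots\}$, cut $[1/q,2/q)$ into $2q^{14}$ equal cells, and let $\mathcal S_q$ be the family of unions of $q^{12}$ distinct cells. Each $S\in\mathcal S_q$ has measure $1/(2q^3)$, and $|\mathcal S_q|\le(2q^{14})^{q^{12}}$.

Cut $[q^3,q^3+1]$ into equal intervals $J_S$, indexed by $S\in\mathcal S_q$. Choose continuous functions $h_S:\mathbb R\to[0,1]$ that vanish outside $J_S$ and equal $1$ on its middle half. Define
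\[
\ell_0(\theta,z)=1+\sum_q\sum_{S\in\mathcal S_q}h_S(\theta)\big(2q^3\mathbf 1_S(z)-1\big),\qquad\ell(m,z)=\int\ell_0(\theta,z)\,m(\mrd\theta).
\]
For each $\theta$, at most one $h_S(\theta)$ is nonzero. Thus $0\le\ell_0\le1+2|\theta|$ and $\int_0^1\ell_0(\theta,z)\,\mrd z=1$. In particular $\Rk(m,\nupop)=1$ for every $m$.

\emph{The hypotheses.} Each $z$ lies in at most one interval $[1/q,2/q)$, so $\ell_0(\cdot,z)$ is bounded and continuous. The loss is affine in $m$, and its derivatives
\[
\frac{\delta\ell}{\delta m}(m,z,\theta)=\ell_0(\theta,z)-\ell(m,z),\qquad\frac{\delta^2\ell}{\delta m^2}(m,z,\theta,\theta')=\ell(m,z)-\ell_0(\theta',z)
\]
are weakly continuous in $m$ and of linear growth in $\theta,\theta'$. Assumption~\ref{ass:main} holds with $g(m)=1+2m(|\theta|)$, $g_1(m,\theta)=g(m)+2|\theta|$ and $C_\theta=3$. The further conditions of ACS also hold: the second derivative is square integrable, and $U(\theta)/(\theta^2+g_1(m,\theta))\to\infty$.

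\emph{The generalization error.} Let $n=q^{14}$. Any sample leaves at least $q^{14}$ cells empty, so it misses some $S\in\mathcal S_q$. Let $J$ be the middle half of $J_S$. The conditioned prior $\gamma(\cdot\mid J)$ has zero empirical risk, and its entropy is
\[
-\log\gamma(J)\le(q^3+1)^4+\log(2|\mathcal S_q|)+\log\int e^{-\theta^4}\mrd\theta\le c_1q^{12}\log q
\]
for an absolute constant $c_1$. Choose $\kappa=2c_1q^{12}\log q$. Then $m=\mfm(\nu_n)$ satisfies
\[
\Rk(m,\nu_n)+H(m)/\kappa\le\tfrac12,
\]
so $G\ge\frac12$. By \eqref{eq:entropy} with $\psi=\theta^4/2$, we have $m(\theta^4)=\mathcal O(\kappa)$. Hence $\sup_z\ell(m,z)\le g(m)=\mathcal O(\kappa^{1/4})$, uniformly over samples. Since $\E[\ell(m,Z_i)]\le1$ for $i=0,1$, it follows that $K=\mathcal O(\kappa^{1/4})$.

\emph{The printed bounds.} If $c$ and $A/\kappa^2$ stay bounded, as they do in \eqref{eq:printed}, the two bounds are $\mathcal O(\kappa/n)$ and $\mathcal O(\kappa^{9/8}/n+\kappa^2/n^2)$. Both tend to zero as $q\to\infty$, because $12\cdot\frac98<14$. But $\E[G]\ge\frac12$ and $\E[G^2]\ge\frac14$.

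Finally, let $a=2c_1q^{12}\log q$, multiply the loss by $a$, and take $\kappa=1$ instead. The minimizer is unchanged, while $G$, $g$ and $C_\theta$ are multiplied by $a$. Now $\E[G]\ge a/2$, but the printed weak bound is $\mathcal O(a^2(1+a/n)^2/n)=o(a)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
Almost surely $\Rk(m_*,\nu)=0$ for $\nu\in\{\nu_n,\nu_n'\}$. Comparison with $m_*$ then gives
\[
H(\mfm(\nu))\le H(m_*),\qquad\Rk(\mfm(\nu),\nu)\le H(m_*)/\kappa .
\]
By \eqref{eq:entropy}, the first inequality yields \eqref{eq:moment} for these two measures, with the new value of $B$. This is the only property of $B$ used in \eqref{eq:stable} and in the proof of the theorems, including the bound \eqref{eq:K} on $K$. The second inequality gives $0\le\Rk(\mfm(\nu_n),\nupop)\le G+H(m_*)/\kappa$. The mean of the population risk is therefore $\mathcal O(\kappa/n+1/\kappa)$, and its mean square is $\mathcal O((1+\kappa)/n+1/\kappa^2)$. Take $\kappa\asymp n^{1/2}$ and $\kappa\asymp n^{1/3}$, respectively.
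\end{proof}

\section{Proofs from Section~\ref{sec:NN}}\label{app:NN}

\begin{proof}[Proof of Proposition~\ref{prop:NN}]
Since $\Phi$ is affine in $m$, the loss is convex in $m$. A differentiable convex function is continuously differentiable, so the fundamental theorem of calculus gives \eqref{eq:deriv} with
\[
\frac{\delta\ell}{\delta m}(m,z,\theta)=\partial_{\hat y}\ell_o(\Phi(m,x),y)\,\big(\phi(\theta,x)-\Phi(m,x)\big).
\]
Put $b(m)=1+m(\|\theta\|^2)$, so that $|\Phi(m,x)|\le c_0(1+\|x\|)b(m)$. For a large enough constant $c_2$, Assumption~\ref{ass:main}(ii) holds with
\[
g(m)=c_2\,b(m)^2,\qquad g_1(m,\theta)=c_2\,b(m)\big(b(m)+\|\theta\|^2\big).
\]
Using $b(m)^2\le2+2m(\|\theta\|^4)$, we find
\[
\|g_1(m,\cdot)\|_{L^2(m')}\le c_2\Big(\tfrac32b(m)^2+\tfrac12m'(\|\theta\|^4)\Big)\le3c_2\big(1+m(\|\theta\|^4)+m'(\|\theta\|^4)\big).
\]
As $\|\theta\|^4\le1+\|\theta\|^p$, this proves (iii). Condition (iv) is part of Assumption~\ref{ass:NN}. The rates follow from Theorems~\ref{thm:WGE} and~\ref{thm:LGE}.
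\end{proof}

\end{document}
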